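# Learning Circuits of Bounded Shortcut Width by Breadth-First Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit exact learning of acyclic circuits from value injection queries. Angluin, Aspnes, Chen and Reyzin proved that a circuit with $n$ wires, alphabet size $s$, fan-in at most $k$ and shortcut width at most $b$ can be learned with $(ns)^{O(k+b)}$ queries, in time polynomial in the number of queries. We give a short, self-contained proof. Our algorithm is a breadth-first search over experiments that infers nothing about the graph of the target, and its analysis rests on one exchange argument. It makes $O(n^{2k+2b+1}s^{2k+2b+2})$ queries, which at $b=0$ is also their bound for transitively reduced circuits. We then show separately that $(ns)^{O(k+b)}$ queries still suffice when each may fix only $O(kd)$ wires, where $d$ is the depth of the target, as in the original algorithms.

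## 1 Introduction

We study the learning of acyclic circuits in the value injection model of Angluin, Aspnes, Chen and Wu [4]. A query overrides some wires with values chosen by the learner, who is told only the resulting value of the output wire. The model is motivated by disruption and overexpression experiments on gene regulatory networks [1], a setting in which it is natural to allow many values on each wire.

For constant alphabet size and fan-in, the Circuit Builder algorithm of [4] learns circuits of logarithmic depth in polynomial time. Angluin, Aspnes, Chen and Reyzin [3] give evidence that large alphabets require a restriction on topology, and introduce shortcut width as such a restriction. Their main result [3, Theorem 13] is that $(ns)^{O(k+b)}$ queries suffice for shortcut width $b$, at any depth. They treat transitively reduced circuits, the case $b=0$, with a separate algorithm [3, Theorem 5]. Later work carries test paths over to probabilistic circuits [2]. We know of no other proof of the theorem on shortcut width.

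The proof in [3] grows paths of the target circuit backward from the output. Each path carries side wires and cut wires, and must be kept isolating. To extend a path, the algorithm needs true edges of the target. This requires two tests for inputs, a notion of discoverable edge, and the reprocessing of table entries whenever a new edge or a shorter path appears. The whole construction is repeated for every restriction of at most $k$ wires.

In this paper we show that the theorem can be proved without identifying any edge of the target. We store whole experiments in which changing one wire changes the output, a property that two queries verify. From each stored experiment we try every small modification, and we keep one experiment for each small partial assignment. Most modifications are useless, but they do no harm, because a stored experiment makes no claim about the topology. The analysis only has to exhibit one useful modification (Lemma 4). Section 3 contains the entire proof of both theorems of [3]. Section 4 recovers the additional property, announced in the abstract of [3], that queries need fix only $O(kd)$ wires.

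Several ingredients come from earlier work, and we prove each in the form we need. Minimal witness experiments and the final assembly of the circuit (Lemmas 3 and 5) are from [4]. Working backward from the output, preferring short witnesses, and indexing a table by assignments to possible shortcut wires are from [3]. Keeping one partial solution for each small constraint is also the idea behind representative families [5, 6]. Equation (1) below extends a calculation made for a single minimal experiment in [3, Lemma 3]. The new point is that, when the *number* of free wires is minimized, the calculation applies to every experiment that agrees with the witness locally and has no more free wires. This lets us substitute whichever witness the search happened to find.

## 2 Preliminaries

### 2.1 Circuits

Let $\Sigma$ be an alphabet of size $s\ge 2$. A **circuit** has wires $w_1,\ldots,w_n$, of which $w_n$ is the **output wire**. Each wire $w$ has a set $I(w)$ of **inputs** and a **gate function** from $\Sigma^{I(w)}$ to $\Sigma$. The **fan-in** is the largest value of $|I(w)|$. The graph of the circuit has an edge from $u$ to $w$ when $u\in I(w)$, and is acyclic. If there is a path of positive length from $u$ to $w$, then $u$ is an **ancestor** of $w$ and $w$ is a **descendant** of $u$. The **depth** is the length of a longest path to the output wire.

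Wires with no path to the output cannot affect it, and the definitions in [3] disregard them. We may therefore assume that in the target circuit such wires have no inputs. In particular, the output wire of the target is an ancestor of no wire.

Let $B(w)$ be the set of ancestors of $w$ that are inputs to some descendant of $w$. The **shortcut width** is the largest value of $|B(w)|$. The **transitively reduced** circuits are those of shortcut width $0$.

### 2.2 Experiments on circuits

An **experiment** $e$ maps each wire to an element of $\Sigma\cup\{*\}$. A wire is **free** if it is mapped to $*$, and **fixed** otherwise. A fixed wire $w$ takes the value $e(w)$. A free wire takes the value of its gate function on the values of its inputs. We write $w(e)$ for the value that $w$ takes, and $C(e)$ for the value of the output wire of the circuit $C$. The following is immediate from these definitions.

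**Lemma 1.** *Fixing a free wire to the value it takes changes the value of no wire.*

An **assignment** $\alpha$ maps a set of wires, denoted $\operatorname{dom}\alpha$, into $\Sigma$. We write $e[\alpha]$ for the result of overwriting $e$ with $\alpha$. Similarly, $e[w=\sigma]$ is the result of overwriting $e(w)$ with $\sigma\in\Sigma\cup\{*\}$. Successive brackets are applied from left to right. The restriction of a function $e$ to a set $S$ is denoted $e|_S$.

### 2.3 The learning problem

The learner is given the wires and alphabet of an unknown target $C^*$, a bound $k\ge1$ on its fan-in, and a bound $b$ on its shortcut width. A **value injection query** submits an experiment $e$ and returns $C^*(e)$. To **learn** $C^*$ is to output a **behaviorally equivalent** circuit $C$, meaning that $C(e)=C^*(e)$ for all experiments $e$. Unless stated otherwise, inputs, ancestors and wire values refer to $C^*$.

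## 3 Learning Circuits with Bounded Shortcut Width

This section presents the Witness Search Algorithm and proves the following.

**Theorem 2.** *For targets with $n$ wires, alphabet size $s$, fan-in at most $k$ and shortcut width at most $b$, the Witness Search Algorithm outputs a behaviorally equivalent circuit of fan-in at most $k$. It is deterministic, makes $O(n^{2k+2b+1}s^{2k+2b+2})$ value injection queries, and runs in time polynomial in the number of queries.*

### 3.1 Keys and witnesses

A **key** is a tuple $q=(w,\sigma,\tau,\rho)$, where $w$ is a wire, $\sigma\in\Sigma\cup\{*\}$, $\tau\in\Sigma$, and $\rho$ is an assignment to at most $k+b$ wires other than $w$. A **witness** for $q$ is an experiment $e$ such that

$$e \text{ extends } \rho,\qquad e(w)=\sigma,\qquad C^*(e)\ne C^*(e[w=\tau]).$$

If $q$ has a witness, its **rank** is the least number of free wires in a witness, and a witness attaining this number is **smallest**.

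**Lemma 3.** *Let $e$ be a smallest witness for $(w,\sigma,\tau,\rho)$. Every free wire $u\neq w$ of $e$ takes different values under $e$ and $e[w=\tau]$, and hence is a descendant of $w$.*

*Proof.* If $u$ took the same value $\gamma$ under both, then by Lemma 1, $e[u=\gamma]$ would be a witness with fewer free wires. □

The key $(w,\sigma,\tau,\rho)$ is **good** if $\rho$ assigns at most $k$ wires outside $B(w)$. Goodness is used only in the analysis. The search treats all keys alike.

### 3.2 The Witness Search Algorithm

A witness $e$ for $(w,\sigma,\tau,\rho)$ is **exposed** once both $e$ and $e[w=\tau]$ have been queried. The learner recognizes exposed witnesses by inspecting its queries and their answers. The search is given in Algorithm 1, whose last step is described after Lemma 4.

---

**Algorithm 1** Witness Search Algorithm

1. *Round $0$.* Choose any experiment $e_0$ that fixes every wire. Query $e_0[\alpha]$ for every assignment $\alpha$ to at most $k+b+1$ wires.
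2. *Rounds $t=1,\ldots,n$.* Consider each key $(v,\sigma,\tau,\rho)$ that has not yet been expanded and has a witness exposed before round $t$. Choose one such witness $f$, and **expand** the key by querying
$$f[\alpha][v=*]\quad\text{and}\quad f[\alpha][v=\tau]$$
for every assignment $\alpha$ to at most $k+b$ wires.
3. Build a circuit from the answers and output it.

---

An expansion frees at most one more wire, so every query in round $t$ has at most $t$ free wires.

**Lemma 4.** *If a good key has rank $r$, then a witness for it is exposed by the end of round $r$.*

*Proof.* We use induction on $r$. Let $q=(w,\sigma,\tau,\rho)$ be the key and let $e$ be a smallest witness for it. If $r=0$, then $e$ fixes every wire, so $w$ is the output wire and $\sigma,\tau$ are distinct elements of $\Sigma$. Then $e_0[\rho][w=\sigma]$ is a witness exposed in round $0$.

Suppose $r>0$, and let $v$ be a free wire of $e$ that has no free ancestor. Put

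$$\sigma'=v(e),\qquad \tau'=v(e[w=\tau]).$$

If $w$ is free in $e$, then Lemma 3 gives $v=w$, and so $\tau'=\tau$. If $w$ is fixed, then Lemma 3 gives $\sigma'\ne\tau'$, and since all inputs of $v$ are fixed, $w$ is one of them. Thus either $w=v$ or $w\in I(v)$.

*Moving the change from $w$ to $v$.* Let $x$ be any experiment that has at most $r$ free wires, leaves $v$ free, and agrees with $e$ on $I(v)\cup\operatorname{dom}\rho$. Then $x(w)=\sigma$, and we claim that

$$C^*(x)=C^*(x[v=\sigma'])\qquad\text{and}\qquad C^*(x[w=\tau])=C^*(x[v=\tau']). \tag{1}$$

Since $x$ and $e$ fix the inputs of $v$ identically, $v$ takes the value $\sigma'$ under $x$ and the value $\tau'$ under $x[w=\tau]$. The first equality now follows from Lemma 1. The second is trivial if $w=v$. If $w\ne v$, Lemma 1 gives $C^*(x[w=\tau])=C^*(x[v=\tau'][w=\tau])$. This must equal $C^*(x[v=\tau'])$, for otherwise $x[v=\tau']$ would be a witness for $q$ with fewer than $r$ free wires.

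*Applying the induction hypothesis.* Let $U=\operatorname{dom}\rho\setminus B(w)$, so that $|U|\le k$. The experiment $e$ fixes all of $U\cup B(v)$, and so

$$q'=(v,\ \sigma',\ \tau',\ e|_{U\cup B(v)})$$

is a good key. By (1) with $x=e$, the experiment $e[v=\sigma']$ is a witness for $q'$. Hence $q'$ has some rank $r'<r$. By induction, the algorithm expands $q'$ no later than round $r'+1\le r$, using a witness $f$ queried no later than round $r'$. Then $f$ has at most $r'$ free wires, so it is a smallest witness. It fixes $v$, and by Lemma 3 all its free wires are descendants of $v$.

*Exchanging $e$ for $f$.* Define

$$\alpha=e|_{I(v)\cup B(w)},\qquad x=f[\alpha][v=*].$$

The assignment $\alpha$ involves at most $k+b$ wires, all of them ancestors of $v$. Also, $f$ agrees with $e$ on $B(v)$. Therefore every wire on which $f[\alpha]$ differs from $f$ is an ancestor of $v$ outside $B(v)$. Such a wire is fixed in $f$ and is not the output wire. By the definition of $B(v)$, it is not an input to any free wire of $f$. It follows that

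$$C^*(x[v=\gamma])=C^*(f[v=\gamma])\qquad\text{for all }\gamma\in\Sigma. \tag{2}$$

The experiment $x$ has at most $r$ free wires and leaves $v$ free. It agrees with $e$ on $I(v)\cup B(w)\cup U$, which contains $\operatorname{dom}\rho$. So (1) applies to $x$, and together with (2) it yields

$$C^*(x)=C^*(f[v=\sigma'])\ne C^*(f[v=\tau'])=C^*(x[w=\tau]).$$

Thus $x$ is a witness for $q$, and it is queried when $q'$ is expanded. The same expansion queries $x[w=\tau]$. Indeed, if $w=v$ this experiment is $f[\alpha][v=\tau']$, and if $w\in I(v)$ it is $f[\alpha'][v=*]$, where $\alpha'$ is $\alpha$ with the value of $w$ changed to $\tau$. Hence $x$ is exposed by the end of round $r$. □

**Building a circuit.** Let $\rho$ be an assignment to at most $k$ wires other than $w$. Call $\tau\in\Sigma$ **safe** for $(w,\rho)$ if the key $(w,*,\tau,\rho)$ has no witness. In other words, in an experiment that extends $\rho$ and leaves $w$ free, fixing $w$ to $\tau$ never changes the output. These keys are all good, and ranks are at most $n$. By Lemma 4, the learner therefore knows after round $n$ exactly which values are safe: they are the values for which no witness has been exposed.

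We now proceed as in Circuit Builder [4]. Start with no wires placed. While some wire is unplaced, find an unplaced wire $w$ and a set $V$ of at most $k$ placed wires such that for every $\rho\in\Sigma^V$ some value $g(\rho)$ is safe for $(w,\rho)$. Place $w$, giving it inputs $V$ and gate function $g$.

**Lemma 5.** *This procedure places every wire, and the resulting circuit $C$ is behaviorally equivalent to $C^*$.*

*Proof.* While there are unplaced wires, acyclicity of $C^*$ gives an unplaced wire $w$ whose inputs in $C^*$ are all placed. By Lemma 1, the set $V=I(w)$ and the true gate function of $w$ are an admissible choice. So the procedure finishes, and by construction $C$ is acyclic and has fan-in at most $k$.

We prove $C(e)=C^*(e)$ by induction on the number of free wires of $e$. If there are none, both sides equal $e(w_n)$. Otherwise, let $w$ be the free wire that was placed first. Its inputs $V$ in $C$ are fixed in $e$, so in $C$ it takes a value $\tau$ that is safe for $(w,e|_V)$. Then

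$$C(e)=C(e[w=\tau])=C^*(e[w=\tau])=C^*(e),$$

by Lemma 1, the induction hypothesis, and safety, respectively. □

**Running time.** The number of assignments to at most $m$ wires is $N_m=\sum_{j\le m}\binom nj s^j\le 3(ns)^m$. Round $0$ makes $N_{k+b+1}$ queries. There are at most $n(s+1)sN_{k+b}$ keys, and each is expanded at most once, at a cost of $2N_{k+b}$ queries. The total is $O(n^{2k+2b+1}s^{2k+2b+2})$. Finding exposed witnesses and building the circuit are exhaustive searches that take time polynomial in $n$, $s$ and $N_{k+b+1}$, and hence in the number of queries. Theorem 2 follows.

## 4 Learning with Few Fixed Wires

The queries of Algorithm 1 may fix nearly all wires. We now show how to simulate them by queries that fix few. Nothing in this section is needed for Theorem 2.

**Theorem 6.** *The targets of Theorem 2 can be learned with $(ns)^{O(k+b)}$ queries and time in such a way that, if the target has depth at most $d$, where $d\geq 1$, every query fixes $O(kd)$ wires. The learner need not know $d$.*

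### 4.1 Chained experiments

A **chain** is a list of wires $v_1,\ldots,v_\ell$ in which each wire after the first is an ancestor of its predecessor in the list. Necessarily $\ell\le d+1$. An experiment is **chained** if the learner has a listing of its free wires as a chain.

Call a witness $f$ for $(v,\sigma,\tau,\rho)$ **tight** if no experiment $f[u=\gamma]$, with $u\ne v$ free in $f$ and $\gamma\in\Sigma$, is a witness for the same key. Tightness can be tested with at most $2ns$ auxiliary queries, which we do not count as exposing witnesses. Modify step 2 of Algorithm 1 to consider only tight witnesses.

**Lemma 7.** *The modified algorithm learns $C^*$ with $(ns)^{O(k+b)}$ queries and time, and all its queries are chained.*

*Proof.* A witness exposed by round $r$ for a key of rank $r$ is smallest, and hence tight. So the proof of Lemma 4 is unchanged, and the algorithm remains correct. At most one tightness test is needed for each pair of a key and a non-auxiliary query, which gives the bound.

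Queries in round $0$ have no free wires. Suppose that a key with wire $v$ is expanded using a tight, chained witness $f$. The proof of Lemma 3 uses only tightness, so the free wires of $f$ other than $v$ are descendants of $v$. List them in their known order and append $v$. The result is a chain containing the free wires of every query in this expansion. Finally, the free wires of an auxiliary query are among those of the witness being tested. Since a sublist of a chain is a chain, all queries are chained by induction. □

### 4.2 Simulating a chained experiment

A **partial experiment** $p$ maps some of the wires to $\Sigma\cup\{*\}$. For an assignment $y$ to all the remaining wires, put $\varphi_p(y)=C^*(p\cup y)$. Let $R(p)$ be the set of wires on which the function $\varphi_p$ depends. We use two facts, of which the first is immediate and the second follows from Lemma 1.

**(a)** Every wire in $R(p)$ is the output wire or an input to a wire that $p$ maps to $*$.

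**(b)** If an experiment $x$ extends $p$, then $C^*(x)=\varphi_p(y)$, where $y$ lists the values taken under $x$ by the wires outside $\operatorname{dom}p$.

The next lemma is a version of the Find-Inputs procedure of [3].

**Lemma 8.** *Given $p$ and a positive integer $m\ge|R(p)|$, we can compute $R(p)$ and the table of $\varphi_p$ on $R(p)$ with $(ns)^{O(m)}$ queries and time. Each query fixes at most $2m$ wires besides those fixed by $p$.*

*Proof.* For each assignment $\alpha$ to at most $2m$ wires outside $\operatorname{dom}p$, query $p\cup\alpha$ with all other wires free, and call the answer $a(\alpha)$. Search for a set $V$ of at most $m$ wires outside $\operatorname{dom}p$ such that $a(\alpha)=a(\alpha|_V)$ for all these $\alpha$ with $V\subseteq\operatorname{dom}\alpha$. By (b), the set $R(p)$ has this property, so the search succeeds. For the set $V$ found, and for every $y$, (b) gives

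$$\varphi_p(y)=a(y|_{V\cup R(p)})=a(y|_V).$$

We thus have a table for $\varphi_p$ as a function of the wires in $V$, from which we read off $R(p)$. □

**Lemma 9.** *For a chained experiment $e$, we can compute $C^*(e)$ with $(ns)^{O(k+b)}$ queries and time, where each query fixes $O(kd)$ wires.*

*Proof.* Let $F$ be the set of free wires of $e$, listed as a chain $v_1,\ldots,v_\ell$. We define restrictions $p_0,\ldots,p_\ell$ of $e$. Let $p_0$ be empty, so that $R(p_0)=\{w_n\}$. Obtain $p_i$ from $p_{i-1}$ by mapping $v_i$ to $*$ and fixing the wires of $R(p_{i-1})\setminus F$ as in $e$. We claim that

$$R(p_i)\subseteq I(v_i)\cup\bigl(B(v_i)\cap F\bigr). \tag{3}$$

By (b), the output under $p_i\cup y$ is determined by the values of the wires in $R(p_{i-1})$. Those outside $F$ are fixed by $p_i$. The value of $v_i$ is determined by its inputs, which are all fixed in $p_i\cup y$, since the other free wires are descendants of $v_i$. Any remaining wire of $R(p_{i-1})$ is some $v_j$ with $j>i$. This wire is an ancestor of $v_i$, so it is not the output wire, and by (a) it is an input to one of $v_1,\ldots,v_{i-1}$. It therefore lies in $B(v_i)\cap F$. This proves (3).

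We may thus apply Lemma 8 to $p_0,\ldots,p_\ell$ in turn, with $m=k+\min(b,\ell)$. Since $e$ extends $p_\ell$ and fixes every wire outside its domain, the last table gives $C^*(e)$. By (a), each wire fixed by some $p_i$ is the output wire or an input to a wire of $F$. Each query therefore fixes at most $1+k\ell+2(k+\ell)=O(kd)$ wires. □

Answering each query of the algorithm of Lemma 7 by means of Lemma 9 proves Theorem 6.

## 5 Discussion

We have shown that circuits of bounded shortcut width can be learned by a breadth-first search for witnesses. The topological hypothesis enters through one observation: when only descendants of $v$ are free, the ancestors of $v$ affect the output only through $B(v)$. A smallest witness for $v$ can therefore stand in for any other that agrees with it on those wires.

The constants hidden in the exponent $O(k+b)$ differ from those of [3], whose analysis gives $O((n+k)n^{3k+b+1}s^{3k+3b+2})$ queries. The bound of Theorem 2 is smaller when $b\le k$ or $s\ge n$, but has a larger power of $n$ when $b>k+1$. The simulation of Section 4 increases the constants further. In particular, for $b=0$ we obtain the count $O(n^{2k+1}s^{2k+2})$ from Theorem 2 and the limit of $O(kd)$ fixed wires from Theorem 6, whereas the specialized algorithm of [3] has both at once. It would be interesting to know whether limiting the number of fixed wires must cost anything in the exponent for general $b$.
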